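\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ef}{\mathbf{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\viol}{\mathcal{V}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\grid}{[\![L]\!]}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\lse}{LSE_\beta}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Unlabeled post-processing under demographic parity:\\
a short proof via proximal steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Chzhen, Hebiri and Taturyan on regression under
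demographic parity when the sensitive attribute is hidden at prediction time.
It states that one pass over $T$ unlabeled points gives unfairness and excess
risk bounds of order $1/\sqrt T$. Its proof combines accelerated stochastic
approximation with recursive regularization. We give an elementary,
self-contained proof. The stochastic gradients of the dual objective are bounded
in mean square, so ordinary stochastic gradient descent computes a proximal point
to an accuracy that depends on neither the smoothness nor the starting point. A
single inequality then chains logarithmically many proximal steps. The
predictors, the parameters and the sample budget are unchanged, and the bounds
are slightly sharper.
\end{abstract}

\section{Introduction}

Demographic parity asks that the law of a prediction be the same in all sensitive
groups. When the group is an input of the predictor, the optimal regression rule
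is described by a Wasserstein barycenter \citep{chzhen2020wass,legouic2020}. In
the \emph{unawareness} setup, where it is not, a successful strategy is to
restrict predictions to a grid, so that parity becomes a finite family of linear
constraints. This discretization goes back to \citet{agarwal2019} and was used
for post-processing by \citet{chzhen2020discr}.

\citet{cht2024} added an entropic penalty and obtained a smooth convex dual
problem, whose stochastic gradients require only unlabeled data. Their main result
(Theorem~5.1 there) bounds the unfairness and the risk after $T$ such gradients.
The difficulty is that the dual point must be nearly \emph{stationary}, while the
smoothness constant grows almost linearly with $T$. To overcome it, they use the
accelerated method of \citet{ghadimi2012} inside the recursive regularization of
\citet{allenzhu2018}, and extend the analysis of \citet{foster2019} to constraints
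and second moments. Their later work on general constraints \citep{cht2025} also
relies on the algorithm of \citet{allenzhu2018}. Here we prove the theorem without
invoking any convergence result.

\paragraph{Contributions.}
\textbf{i)} We reduce the optimization part of the proof to two lemmas, each
obtained by expanding one square; acceleration and accumulated regularizers are not
needed. \textbf{ii)} We compare the predictor directly with the benchmark, without
a minimax theorem or a study of the optimal regularized predictor.
\textbf{iii)} We get explicit constants, a factor $\log T$ in place of
$\log^{3/2}T$ in the leading term, and a discretization error of order $1/T$ in
place of $1/\sqrt T$.

\paragraph{Organization.}
Section~\ref{sec:setup} recalls the model and the statement to be proved.
Section~\ref{sec:method} explains the argument and relates it to earlier work.
Section~\ref{sec:algo} describes the optimizer, and Section~\ref{sec:theory} gives
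the theorem. Complete proofs are in the appendix.

\paragraph{Notation.}
We set $[K]=\{1,\dots,K\}$ and $\grid=\{-L,\dots,L\}$. Inequalities between vectors
and the positive part $(\cdot)_+$ act coordinate-wise. The Euclidean and spectral
norms are $\|\cdot\|$ and $\|\cdot\|_{\rm op}$, and
$\lse(a)=\beta^{-1}\log\sum_\ell e^{\beta a_\ell}$. The symbol $\E$ integrates over
a generic observation, and $\Ef$ over the sample used by the algorithm. Constants
and powers of $\log T$ are suppressed in $\tO$.

\section{Problem setup}\label{sec:setup}

We work in the model of \citet{cht2024}. The triplet
$(X,S,Y)\in\R^d\times[K]\times\R$, with $K\ge2$, consists of features, a sensitive
attribute and a response. Put $\eta(x)=\E[Y\mid X=x]$, $p_s=\Prob(S=s)>0$,
$\tau_s(x)=\Prob(S=s\mid X=x)$, and
\[
 t_s(x)=1-\frac{\tau_s(x)}{p_s},\qquad \sigma^2=\sum_{s\in[K]}\frac{1-p_s}{p_s}.
\]
As in their theorem, $\eta,\tau,p$ are known and the law of $X$ is accessed through
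i.i.d.\ draws. We assume $\E\,\eta(X)^2<\infty$, so that all risks below are finite.

Fix $B>0$, an integer $L\ge1$ and tolerances $\varepsilon\in[0,1]^K$. A \emph{grid
rule} $\pi$ assigns to each $x$ a probability vector
$\pi(x)=(\pi(\ell\mid x))_{\ell\in\grid}$, and predicts $\ell B/L$ with probability
$\pi(\ell\mid x)$. With $r_\ell(x)=(\eta(x)-\ell B/L)^2$, its risk is
$\risk(\pi)=\E\ip{r(X)}{\pi(X)}$. Its unfairness is measured by
\[
 \mathcal U_s(\pi,\ell)=\big|\E[\pi(\ell\mid X)\mid S=s]-\E[\pi(\ell\mid X)]\big|,
 \qquad
 \viol(\pi)=\Big(\sum_{\ell,s}\big(\mathcal U_s(\pi,\ell)-\varepsilon_s\big)_+^2\Big)^{1/2}.
\]
The benchmark $\risk^\star$ is the infimum of $\E(h(X)-\eta(X))^2$ over all
$h:\R^d\to[-B,B]$ such that
\begin{equation}\label{eq:KS}
 \sup_{y\in\R}\big|\Prob(h(X)\le y\mid S=s)-\Prob(h(X)\le y)\big|\le\varepsilon_s/2
 \qquad\text{for all }s\in[K].
\end{equation}

\paragraph{The dual problem.}
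We stack the multipliers $\Lambda=(\lambda_{\ell s})$ and $V=(\nu_{\ell s})$ into one
vector $w\in\R^{2K(2L+1)}$. Define a matrix $A(x)$ and a vector $c$ by
\[
 (A(x)w)_\ell=\sum_{s}(\lambda_{\ell s}-\nu_{\ell s})\,t_s(x),\qquad
 \ip{c}{w}=\sum_{\ell,s}(\lambda_{\ell s}+\nu_{\ell s})\,\varepsilon_s .
\]
For $\beta>0$, the dual objective, the predictor attached to $w$, and the stochastic
gradient are
\begin{gather*}
 F(w)=\E\,\lse\big(A(X)w-r(X)\big)+\ip{c}{w},\\
 \pi_w(\ell\mid x)\propto\exp\big(\beta\,(A(x)w-r(x))_\ell\big),\qquad
 g(w,x)=c+A(x)^\top\pi_w(x).
\end{gather*}
Throughout, $w^\star$ denotes any minimizer of $F$ over $\{w\ge0\}$.

\paragraph{The statement to be proved.}
Take $\beta=T/(8\log_2T)$ and $L=\sqrt T$, rounded up if necessary. Theorem~5.1 of
\citet{cht2024} asserts that some optimizer, using $T$ stochastic gradients, returns
$\hat w\ge0$ such that
\begin{equation}\label{eq:target1}
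 \Ef^{1/2}\big[\viol(\pi_{\hat w})^2\big]\le
 \tO\Big(\frac{\sigma}{\sqrt T}\Big(1+\frac{\sigma}{\sqrt T}\|w^\star\|\Big)\Big)
\end{equation}
and, if $|\eta(X)|\le B$ almost surely,
\begin{equation}\label{eq:target2}
 \Ef\,\risk(\pi_{\hat w})\le\risk^\star+
 \tO\Big(\frac{\sigma}{\sqrt T}\,\Ef^{1/2}\big[\|\hat w\|^2\big]
 \Big(1+\frac{\sigma}{\sqrt T}\|w^\star\|\Big)+\frac{B}{\sqrt T}\Big).
\end{equation}

\section{Our methodology}\label{sec:method}

Define the \emph{slack} of a grid rule by $C(\pi)=c+\E[A(X)^\top\pi(X)]$. Its entries
are $\varepsilon_s\pm\E[\pi(\ell\mid X)t_s(X)]$. By Bayes' formula,
$\mathcal U_s(\pi,\ell)=|\E[\pi(\ell\mid X)t_s(X)]|$. At most one entry of each pair is
negative, so
\begin{equation}\label{eq:slack}
 \viol(\pi)=\|(-C(\pi))_+\| .
\end{equation}

\paragraph{Gradients stay close to each other.}
The first lemma contains everything that the optimizer needs to know about $F$.

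\begin{lemma}[Regularity]\label{lem:reg}
Let $M=2\beta\sigma^2$ and $G=\sqrt8\,\sigma$. The function $F$ is convex, and
$\nabla F(w)=\E\,g(w,X)=C(\pi_w)$ is $M$-Lipschitz. For all $w,u$ and all grid rules
$\pi,\pi'$,
\begin{equation}\label{eq:G}
 \E\|g(w,X)-\nabla F(u)\|^2\le G^2,\qquad \|C(\pi)-C(\pi')\|\le G .
\end{equation}
\end{lemma}

For $u=w$, the first inequality is a variance bound, which is what the original
analysis uses. It holds, however, for \emph{any} two points, no matter how far apart.
This is the reason why acceleration can be dropped.

\paragraph{It suffices to be near a point with a small residual.}
We say that $v$ is a \emph{residual at} $u$ if
\begin{equation}\label{eq:res}
 u\ge0,\qquad \nabla F(u)-v\ge0,\qquad (\nabla F(u)-v)_i=0\ \text{ whenever }u_i>0 .
\end{equation}
These are the first-order optimality conditions on the orthant, perturbed by $v$. In
particular, $0$ is a residual at $w^\star$.

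\begin{lemma}[Fairness and risk]\label{lem:stat}
Let $w\ge0$, let $v$ be a residual at $u$, and put $\delta=\|v\|+M\|w-u\|$. Then
$\viol(\pi_w)\le\delta$ and
\[
 \risk(\pi_w)\le\risk^\star+\delta\|w\|+G\|w-u\|+\frac{\log(2L+1)}{\beta}+\frac{B^2}{4L^2}.
\]
\end{lemma}

The pair $(u,v)$ appears only in the analysis; the algorithm never computes it.

\paragraph{Proximal steps preserve small residuals.}
For $\mu>0$, the proximal point of $z$ is
\[
 P_\mu(z)=\argmin_{w\ge0}\Big\{F(w)+\frac\mu2\|w-z\|^2\Big\}.
\]
It exists and is unique by strong convexity. Its optimality conditions say exactly that
$\mu(z-P_\mu(z))$ is a residual at $P_\mu(z)$.

\begin{lemma}[One proximal step]\label{lem:prox}
If $v$ is a residual at $u$, then for every $z$ and every $\mu>0$,
\[
 \|\mu(z-P_\mu(z))\|^2\le\|v\|^2+\mu^2\|z-u\|^2 .
\]
\end{lemma}

\paragraph{Summary of the argument and relation to earlier work.}
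We will see that $n$ stochastic gradient steps locate $P_\mu(z)$ within
$G/(\mu\sqrt n)$ in root mean square, for any $z$. Take the approximation as the new
center and double $\mu$. The error bound is halved, while by Lemma~\ref{lem:prox} the
expected squared residual grows by at most $4G^2/n$. We start with a tiny $\mu$, for
which the residual is at most $\mu\|w^\star\|$. After logarithmically many rounds
$\mu=M$, and both terms of $\delta$ are small.

Several ingredients are borrowed. The reduction of fairness and risk to dual
stationarity, and the computations behind Lemma~\ref{lem:reg}, are due to
\citet{cht2024}. Lemma~\ref{lem:stat} is a variant of their Lemmas~3.5 and~B.1, and it
splits coordinates much as \citet[Lemma~3.4]{cht2025} do.\footnote{The risk is governed
by $\ip{w}{\nabla F(w)}$. This term has the opposite sign in the proof of Lemma~3.5 of the
July 2024 preprint, and the correct sign in \citet{cht2025}.} Inexact proximal steps
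go back to \citet{rockafellar1976}. Lemma~\ref{lem:prox} is a one-step analogue of a
classical slope estimate for gradient flows \citep[Chapter~4]{ags2008}. The inner loop
follows the textbook analysis of the step size $1/(\mu k)$
\citep{nemirovski2009,rakhlin2012}, and unbiased rounding is a standard device.

Doubling the regularization is the idea of \citet{allenzhu2018}. His scheme keeps all
past regularizers, and its analysis bounds a weighted sum of distances from the past
centers to the final minimizer; see \citet{lan2023} for the link between such schemes
and proximal methods. We keep only the last center, and Lemma~\ref{lem:prox} replaces
that analysis. The closest work is that of \citet{davis2018}, who already run a
non-accelerated method with bounded gradients inside Allen-Zhu's scheme. Their
Theorem~1.7 requires a domain of finite diameter $D$ and, at our final regularization
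level, contains a term of order $MD/\sqrt T$, which diverges here. The
monotonicity-based guarantees of \citet{chen2024} and \citet{lee2026} contain a term of
order at least $M\|w^\star\|/T$, which is $\sigma^2\|w^\star\|/\log T$ here. These
results therefore do not give~\eqref{eq:target1}.

\section{Proposed algorithm}\label{sec:algo}

Algorithm~\ref{alg} plays the role of the black-box optimizer in the post-processing
procedure of \citet{cht2024}. Stage $j$ is projected stochastic gradient descent on the
problem that defines $P_{\mu_j}(w_{j-1})$. The algorithm draws at most $T$ unlabeled
points, evaluates one gradient for each, and stores none of them. It needs no knowledge of
$w^\star$.

\begin{algorithm}[ht]
\caption{Proximal steps with doubling regularization}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} budget $T$, number of stages $J\in[T]$, constant $M=2\beta\sigma^2$
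\STATE $n\leftarrow\lfloor T/J\rfloor$, \quad $w_0\leftarrow0$
\FOR{$j=1,\dots,J$}
 \STATE $\mu_j\leftarrow2^{j-J}M$, \quad $y_0\leftarrow w_{j-1}$
 \FOR{$k=1,\dots,n$}
  \STATE draw a fresh copy $X_{jk}$ of $X$
  \STATE $y_k\leftarrow\Big(y_{k-1}-\frac{1}{\mu_jk}
         \big[g(y_{k-1},X_{jk})+\mu_j(y_{k-1}-w_{j-1})\big]\Big)_+$
 \ENDFOR
 \STATE $w_j\leftarrow y_n$
\ENDFOR
\RETURN $\hat w=w_J$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One stage]\label{lem:sgd}
For every $j\in[J]$, we have $\mu_j^2\,\Ef\|w_j-P_{\mu_j}(w_{j-1})\|^2\le G^2/n$.
\end{lemma}

\section{Theoretical guarantees}\label{sec:theory}

\begin{theorem}\label{thm}
Let $\varepsilon\in[0,1]^K$, $T\ge2$, $\beta=T/(8\log_2T)$ and $L=\lceil\sqrt T\rceil$. Put
\[
 \Delta=\frac{24\,\sigma\log_2T}{\sqrt T}+\frac{2\sigma^2}{T}\|w^\star\| .
\]
The output of Algorithm~\ref{alg} with $J=\lfloor2\log_2T\rfloor$ satisfies
\begin{align}
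 \Ef^{1/2}\big[\viol(\pi_{\hat w})^2\big]&\le\Delta,\label{eq:main1}\\
 \Ef\,\risk(\pi_{\hat w})&\le\risk^\star+\Delta\,\Ef^{1/2}\big[\|\hat w\|^2\big]
 +\frac{B^2}{4T}+\frac{4+\log(2L+1)}{\beta}.\label{eq:main2}
\end{align}
In particular, \eqref{eq:target1} and \eqref{eq:target2} hold.
\end{theorem}

The last two terms of~\eqref{eq:main2} are $\mathcal O((B^2+\log^2T)/T)$, which is of
smaller order in $T$ than $B/\sqrt T$. The proof shows more generally that, for any
$\beta>0$ and $J\in[T]$, both bounds hold with $\Delta$ replaced by
\begin{equation}\label{eq:DJ}
 \Delta_J=\frac{12\,\sigma J}{\sqrt T}+\frac{6\beta\sigma^2}{2^{J}}\|w^\star\| .
\end{equation}
Thus a larger $\beta$, or a smaller coefficient in front of $\|w^\star\|$, costs only
logarithmically many additional stages.

\begin{remark}[On the dependence on $B$]\label{rem:B}
We obtain~\eqref{eq:target2} with an absolute constant as soon as $T\ge B^2$. For the
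finitely many $T<B^2$ the constant depends on $B$, as it must for the original optimizer
too. Indeed, let $S$ be independent of $X$ and let $\eta\equiv B/(2L)$. Then
$g\equiv c\ge0$, so both optimizers, started at $0$, return $\hat w=0$. Here
$\risk^\star=0$, while every grid rule has risk at least $B^2/(4L^2)$.\footnote{Formally,
the constant can be made absolute in this range as well. Adding the same large number to all
entries of $\hat w$ leaves $\pi_{\hat w}$ unchanged and inflates the right-hand side
of~\eqref{eq:target2}. This has no statistical content, and Algorithm~\ref{alg} does not
do it.}
\end{remark}

\paragraph{Extension to estimated $\eta$ and $\tau$.}
The plug-in analysis of \citet{cht2024} takes as input a bound on the gradient mapping
$\min\{w/\alpha,\nabla F(w)\}$, where the minimum is coordinate-wise. Our argument supplies
one. By~\eqref{eq:res}, $\min\{Mu,\nabla F(u)-v\}=0$, so for $\alpha=1/M$ the gradient
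mapping at $w$ has norm at most $M\|w-u\|+\|\nabla F(w)-\nabla F(u)+v\|\le2\delta$.
Moreover, our bound~\eqref{eq:delta} on $\delta$ uses $t$ only through its boundedness and
the inequality $\E\|t(X)\|^2\le\sigma^2$. It therefore applies to any plug-in objective that
has a minimizer, with $\sigma^2$ replaced by a positive upper bound on $\E\|\hat t(X)\|^2$.

\section{Conclusion}

The guarantees of unlabeled post-processing follow from two elementary facts. Bounded
stochastic gradients make proximal points easy to approximate, and the errors of successive
proximal steps accumulate in the residual as a sum of squares.

\paragraph{Limitations.}
The argument needs~\eqref{eq:G} and does not cover general oracles with merely bounded
variance. The original theorem asserts that a suitable optimizer exists, and we prove it
with a different optimizer; we do not compare the two in practice. As in the original
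statement, the risk bound involves the norm of the output.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2019)]{agarwal2019}
A.~Agarwal, M.~Dud\'ik, and Z.~S. Wu. Fair regression: quantitative definitions and
reduction-based algorithms. In \emph{ICML}, 2019.

\bibitem[Allen-Zhu(2018)]{allenzhu2018}
Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and
nonconvex SGD. In \emph{NeurIPS}, 2018.

\bibitem[Ambrosio et~al.(2008)]{ags2008}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the
Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem[Chen and Luo(2024)]{chen2024}
L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic
minimax optimization. \emph{JMLR}, 25(387):1--44, 2024.

\bibitem[Chzhen et~al.(2020a)]{chzhen2020wass}
E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil. Fair regression with Wasserstein
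barycenters. In \emph{NeurIPS}, 2020a.

\bibitem[Chzhen et~al.(2020b)]{chzhen2020discr}
E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil. Fair regression via plug-in
estimator and recalibration with statistical guarantees. In \emph{NeurIPS}, 2020b.

\bibitem[Chzhen et~al.(2024)]{cht2024}
E.~Chzhen, M.~Hebiri, and G.~Taturyan. Regression under demographic parity constraints via
unlabeled post-processing. arXiv:2407.15453, July 2024.

\bibitem[Chzhen et~al.(2025)]{cht2025}
E.~Chzhen, M.~Hebiri, and G.~Taturyan. Randomized multi-class classification under system
constraints: a unified approach via post-processing. arXiv:2512.14246, 2025.

\bibitem[Davis and Drusvyatskiy(2018)]{davis2018}
D.~Davis and D.~Drusvyatskiy. Complexity of finding near-stationary points of convex
functions stochastically. arXiv:1802.08556, 2018.

\bibitem[Foster et~al.(2019)]{foster2019}
D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The
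complexity of making the gradient small in stochastic convex optimization. In \emph{COLT},
2019.

\bibitem[Ghadimi and Lan(2012)]{ghadimi2012}
S.~Ghadimi and G.~Lan. Optimal stochastic approximation algorithms for strongly convex
stochastic composite optimization I: a generic algorithmic framework. \emph{SIAM J. Optim.},
22(4), 2012.

\bibitem[Lan et~al.(2023)]{lan2023}
G.~Lan, Y.~Ouyang, and Z.~Zhang. Optimal and parameter-free gradient minimization methods
for convex and nonconvex optimization. arXiv:2310.12139, 2023.

\bibitem[Le~Gouic et~al.(2020)]{legouic2020}
T.~Le~Gouic, J.-M. Loubes, and P.~Rigollet. Projection to fairness in statistical learning.
arXiv:2005.11720, 2020.

\bibitem[Lee and Kim(2026)]{lee2026}
S.~Lee and D.~Kim. Accelerated algorithms for stochastic monotone inclusions with fixed
queries. arXiv:2609.35631, 2026.

\bibitem[Nemirovski et~al.(2009)]{nemirovski2009}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach
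to stochastic programming. \emph{SIAM J. Optim.}, 19(4):1574--1609, 2009.

\bibitem[Rakhlin et~al.(2012)]{rakhlin2012}
A.~Rakhlin, O.~Shamir, and K.~Sridharan. Making gradient descent optimal for strongly convex
stochastic optimization. In \emph{ICML}, 2012.

\bibitem[Rockafellar(1976)]{rockafellar1976}
R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control
Optim.}, 14(5):877--898, 1976.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:method}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reg}}]
Since $\tau_s^2\le\tau_s$ and $\E\,\tau_s(X)=p_s$, we have
$\E\,t_s(X)^2=\E\,\tau_s(X)^2/p_s^2-1\le(1-p_s)/p_s$. As
$A(x)A(x)^\top=2\|t(x)\|^2I$, this gives $\E\|A(X)\|_{\rm op}^2\le2\sigma^2$.

The gradient of $\lse$ at $a$ is the probability vector $q\propto e^{\beta a}$. Its Hessian
$\beta(\operatorname{diag}(q)-qq^\top)$ lies between $0$ and $\beta I$. Since $A$ is bounded,
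we may differentiate under the expectation, which gives $\nabla F(w)=\E\,g(w,X)=C(\pi_w)$ and
$0\preceq\nabla^2F\preceq2\beta\sigma^2I$.

Probability vectors have norm at most one. Hence, for any grid rules $\pi,\pi'$,
\[
 \E\big\|A(X)^\top\pi(X)-\E[A(X)^\top\pi'(X)]\big\|^2\le4\,\E\|A(X)\|_{\rm op}^2\le G^2 .
\]
The first bound in~\eqref{eq:G} is the case $\pi=\pi_w$, $\pi'=\pi_u$. The second follows by
Jensen's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stat}}]
\emph{Fairness.} Put $\xi=v+\nabla F(w)-\nabla F(u)$, so that $\|\xi\|\le\delta$ and
$C(\pi_w)-\xi=\nabla F(u)-v$. By~\eqref{eq:res},
\begin{equation}\label{eq:xi}
 C(\pi_w)\ge\xi,\qquad\text{with equality in every coordinate $i$ such that }u_i>0 .
\end{equation}
Then~\eqref{eq:slack} gives $\viol(\pi_w)\le\|(-\xi)_+\|\le\delta$.

\emph{Rounding the benchmark.} Let $h:\R^d\to[-B,B]$ satisfy~\eqref{eq:KS}. Let $\pi$ be the
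grid rule that predicts $\frac BL\lceil\frac LBh(X)-U\rceil$, where $U$ is independent of
$(X,S)$ and uniform on $[0,1)$. Given $U$, each grid value is predicted exactly when $h(X)$
lies in an interval of the form $(y,y']$. Applying~\eqref{eq:KS} at both endpoints and
averaging over $U$ gives $\mathcal U_s(\pi,\ell)\le\varepsilon_s$, that is, $C(\pi)\ge0$. Given
$X$, the prediction has mean $h(X)$ and is supported on two adjacent grid points, so its
variance is at most $B^2/(4L^2)$. Hence
\begin{equation}\label{eq:round}
 \risk(\pi)\le\E(h(X)-\eta(X))^2+\frac{B^2}{4L^2}.
\end{equation}

\emph{Risk.} A probability vector $q\propto e^{\beta a}$ on $\grid$ satisfies
\[
 \ip{q}{a}=\lse(a)+\frac1\beta\sum_\ell q_\ell\log q_\ell
 \ge\max_\ell a_\ell-\frac{\log(2L+1)}\beta .
\]
Take $a=A(X)w-r(X)$, so that $q=\pi_w(X)$, and use $\max_\ell a_\ell\ge\ip{\pi(X)}{a}$. Taking
expectations,
\begin{equation}\label{eq:gibbs}
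 \risk(\pi_w)\le\risk(\pi)+\ip{w}{b}+\frac{\log(2L+1)}\beta,
 \qquad\text{where }b=C(\pi_w)-C(\pi).
\end{equation}
If $u_i>0$, then $w_ib_i\le w_i\xi_i$, by~\eqref{eq:xi} and $C(\pi)\ge0$. If $u_i=0$, then
$w_ib_i=(w_i-u_i)b_i$. Since $\|b\|\le G$, the Cauchy--Schwarz inequality gives
$\ip{w}{b}\le\delta\|w\|+G\|w-u\|$. Insert this bound and~\eqref{eq:round}
into~\eqref{eq:gibbs}, and take the infimum over $h$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:prox}}]
Put $u'=P_\mu(z)$, $v'=\mu(z-u')$ and $a=\mu(u'-u)$. By~\eqref{eq:res}, the vector
$\nabla F(u)-v$ is non-negative and orthogonal to $u$, and likewise for $(u',v')$. This gives
the two outer inequalities below, and convexity gives the middle one:
\[
 \ip{v'}{a}\ge\ip{\nabla F(u')}{a}\ge\ip{\nabla F(u)}{a}\ge\ip{v}{a}.
\]
Therefore
\[
 \mu^2\|z-u\|^2=\|v'+a\|^2\ge\|v'\|^2+2\ip{v}{a}+\|a\|^2\ge\|v'\|^2-\|v\|^2 .\qedhere
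\]
\end{proof}

\section{Analysis of the algorithm}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sgd}}]
Since $g$ is bounded, all iterates are bounded random variables. Condition on the earlier
stages, and write $\mu=\mu_j$, $z=w_{j-1}$ and $u=P_\mu(z)$. Because $\mu(z-u)$ is a residual
at $u$, the point $u$ is fixed by the noiseless update:
\[
 u=\Big(u-\frac1{\mu k}\big[\nabla F(u)+\mu(u-z)\big]\Big)_+ .
\]
Subtract this from the definition of $y_k$ and put $e_k=\mu k\,(y_k-u)$. The map $(\cdot)_+$
is $1$-Lipschitz and $z$ cancels, so
\[
 \|e_k\|\le\big\|e_{k-1}-\big(g(y_{k-1},X_{jk})-\nabla F(u)\big)\big\| .
\]
Square and integrate over $X_{jk}$. The cross term equals
$-2\mu(k-1)\ip{y_{k-1}-u}{\nabla F(y_{k-1})-\nabla F(u)}$, which is non-positive by convexity.
Thus $\Ef\|e_k\|^2\le\Ef\|e_{k-1}\|^2+G^2$ by~\eqref{eq:G}. Since $e_0=0$, we get
$\mu^2n^2\,\Ef\|y_n-u\|^2\le nG^2$.
\end{proof}

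\section{Proof of the statistical guarantees}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
Let $(u_0,v_0)=(w^\star,0)$. For $j\in[J]$, let $u_j=P_{\mu_j}(w_{j-1})$ and
$v_j=\mu_j(w_{j-1}-u_j)$. Each $v_j$ is a residual at $u_j$, so Lemma~\ref{lem:prox} gives
\[
 \|v_j\|^2\le\|v_{j-1}\|^2+\mu_j^2\|w_{j-1}-u_{j-1}\|^2 .
\]
For $j=1$ the last term is $\mu_1^2\|w^\star\|^2$. For $j\ge2$ its expectation is at most
$4G^2/n$, by Lemma~\ref{lem:sgd} and $\mu_j=2\mu_{j-1}$. Put
$\delta=\|v_J\|+M\|\hat w-u_J\|$. Summing over $j$, and using Lemma~\ref{lem:sgd} once more
with $\mu_J=M$, we obtain
\begin{equation}\label{eq:delta}
 \Ef\,\delta^2\le2\,\Ef\|v_J\|^2+\frac{2G^2}{n}
 \le2\mu_1^2\|w^\star\|^2+\frac{8JG^2}{n}\le\Delta_J^2 .
\end{equation}
The last step uses $\mu_1=2^{2-J}\beta\sigma^2$, $G^2=8\sigma^2$ and $n\ge T/(2J)$. The choice
$J=\lfloor2\log_2T\rfloor$ lies in $[T]$ and satisfies $2^{-J}\le2/T^2$. Since $\beta\le T/8$,
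it gives $\Delta_J\le\Delta$.

Now apply Lemma~\ref{lem:stat} to $(w,u,v)=(\hat w,u_J,v_J)$. Its first part
gives~\eqref{eq:main1}. Its second part gives~\eqref{eq:main2}, because $L^2\ge T$,
\[
 \Ef\big[\delta\|\hat w\|\big]\le\Delta\,\Ef^{1/2}\big[\|\hat w\|^2\big]
 \qquad\text{and}\qquad
 G\,\Ef\|\hat w-u_J\|\le\frac{G^2}{M\sqrt n}\le\frac4\beta .
\]

Finally, \eqref{eq:main1} implies~\eqref{eq:target1}. If $T^{-1/2}\le B\le T^{1/2}$, then
$B^2/T$ and $1/T$ are both at most $B/\sqrt T$, so~\eqref{eq:main2}
implies~\eqref{eq:target2}. If $B<T^{-1/2}$ and $|\eta(X)|\le B$, every grid rule has risk at
most $4B^2\le4B/\sqrt T$, so~\eqref{eq:target2} is immediate. If $B>T^{1/2}$,
then~\eqref{eq:main2} gives~\eqref{eq:target2} with a constant depending on $B$; see
Remark~\ref{rem:B}.
\end{proof}

\end{document}
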